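# The Optimal Cost of Reference Privacy in Cloud-Based LQ Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the differentially private LQ framework of Yazdani, Jones, Leahy, and Hale, each agent gives an untrusted cloud its reference plus Gaussian noise of variance $\sigma^2$. The network then pays a cost proportional to $\sigma^2$ at every time step. This paper determines how much of that cost is necessary. We keep their mechanism for state trajectories and assume that the cloud does not observe the Gaussian process noise. We optimize over all interactive protocols that protect references at least as well as the Gaussian mechanism does at every $(\epsilon,\delta)$. For every horizon, the optimal worst-case regret is the value of an explicit convex program. For unrestricted references, the original algorithm has optimal average cost if and only if no agent has an eigenvalue at one. If references are rest points of the unforced dynamics, then their privacy has zero average cost and finite total regret. As $\sigma\to\infty$, that regret has order $\sigma^{4r/(2r-1)}$, where $r$ is the length of the shortest integrator chain involved. We find the leading constant when the eigenvalue one is semisimple. For a scalar integrator with state weight $Q$ and process noise variance $W$, the regret is asymptotic to $Q\sigma^4/(2W)$.

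## I. Introduction

Agents that hand their control to a cloud computer expose both where they are and where they want to go. Yazdani, Jones, Leahy, and Hale [1] protect both with differential privacy. Each agent adds Gaussian noise to its outputs, as in [2], and it also sends one noisy copy of the limit of its reference. The resulting cost of privacy [1, Theorem 3] has a filtering term and a reference term. The reference term is proportional to the noise variance and is paid forever, because the cloud regulates the network toward the wrong point. The same form of term appears in the recent extension to LQ games [3].

Other work also finds a conflict between privacy and tracking. Wang, Huang, Mitra, and Dullerud [4] hide agents' preferences with Laplace noise, at a cost that grows with the horizon. Kawano and Cao [5] and Kawano, Kashima, and Cao [6] establish tradeoffs for tracking controllers. We know of no earlier lower bound on the reference term of [1] that covers all protocols.

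In this paper, we find the least possible value of that term. The cloud knows every input that it issues, so accurate tracking might seem to reveal the reference. However, an integrator drifts under process noise, and the cloud must correct this drift in any case. An agent can report a little drift that never occurred, and so be steered to its exact target. We show that the best protocol has this form.

Several ingredients have precedents. Intrinsic randomness is used for privacy in databases [7], for initial states [8], and, in the form of channel noise, for references [9]. Small biases in Kalman innovations are the basis of stealthy attacks [10], [11]. Moving marginal modes with arbitrarily little energy is studied in [12]. Our lower bound begins with the Bobrovsky–Zakai argument [13], and Fisher information is used as a privacy measure in [14].

*Contributions:* Under the model of Section III, we provide:

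1. The exact optimal regret at every horizon, over all nonlinear and interactive protocols, and an algorithm that approaches it. (*Sec. IV*)
2. A formula for the optimal average cost, which shows when the algorithm of [1] is optimal and when reference privacy is free. (*Sec. V*)
3. The order of the total regret under strong privacy whenever it is finite, with the sharp constant when the eigenvalue one is semisimple. (*Sec. VI*)

The exact results require the Gaussian mechanism's guarantee at all privacy parameters. If only one pair $(\epsilon,\delta)$ is required, we obtain the same criterion for zero cost and the same exponents, but not the constants.

*Organization:* Section II gives privacy background, and Section III states the problem. Sections IV–VI contain the results, Section VII gives examples, and Section VIII concludes. Proofs are in the appendix.

## II. Review of Differential Privacy

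Let $P_\theta$ be the law of what an observer sees when the secret is $\theta\in\mathbb R^d$.

**Definition 1** (*Differential privacy*). The family $(P_\theta)$ is $(\epsilon,\delta)$-differentially private with adjacency parameter $\beta$ if $P_\theta(S)\le e^\epsilon P_{\theta'}(S)+\delta$ for all events $S$ whenever $\|\theta-\theta'\|\le\beta$.

Let $\epsilon>0$ and $\delta\in(0,1/2)$, and let $K_\delta$ be the upper $\delta$-quantile of $\mathcal N(0,1)$. The Gaussian mechanism $\mathcal N(\theta,\sigma^2I)$ satisfies Definition 1 when $\sigma\ge\kappa(\delta,\epsilon)\beta$, where $\kappa(\delta,\epsilon)=(K_\delta+\sqrt{K_\delta^2+2\epsilon})/(2\epsilon)$ [2]. To compare protocols with this mechanism, we ask them to match all of its guarantees.

**Definition 2** (*$\sigma$-privacy*). The family $(P_\theta)$ is $\sigma$-private if, for all $\theta,\theta'$ and $\epsilon\ge0$, the quantity $\sup_S[P_\theta(S)-e^\epsilon P_{\theta'}(S)]$ is at most its value for the Gaussian mechanism of variance $\sigma^2$.

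This is Gaussian differential privacy with parameter $\|\theta-\theta'\|/\sigma$ for each pair. By Blackwell's theorem, it holds exactly when each pair $(P_\theta,P_{\theta'})$ is a post-processing of the corresponding Gaussian pair [15, Section 2]. Data processing then gives
$$1+\chi^2(P_{\theta'}\|P_\theta)\le\exp(\|\theta-\theta'\|^2/\sigma^2).\tag{1}$$

## III. Problem Formulation

### A. Multi-Agent LQ Formulation

As in [1], agent $i\in[N]$ has state $x_i(k)\in\mathbb R^{n_i}$ and
$$x_i(k+1)=A_ix_i(k)+B_iu_i(k)+w_i(k),\qquad \tilde y_i(k)=C_ix_i(k)+v_i(k).$$
Here $w_i(k)\sim\mathcal N(0,W_i)$ is process noise, and $v_i(k)\sim\mathcal N(0,V_i)$ is the noise that protects the trajectory. Symbols without an agent index denote stacked vectors and block-diagonal matrices. The stage cost is $(x-\bar x)^\top Q(x-\bar x)+u^\top Ru$, where $Q$ and $R$ may couple the agents.

The reference of agent $i$ is $\bar x_i=E_i\theta_i$. The public matrix $E_i$ has orthonormal columns, and the secret $\theta_i\in\mathbb R^{d_i}$ is arbitrary. The choice $E_i=I$ gives unrestricted references.

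**Assumption 1.** The matrices $Q,R,W_i,V_i$ are positive definite, $(A,B)$ is controllable, and each $(A_i,C_i)$ is detectable. Also $x_i(0)\sim\mathcal N(0,\Sigma_i)$, where $\Sigma_i$ is the steady-state *a priori* error covariance of the Kalman filter. All initial states and noises are independent, and their laws do not depend on the references.

We use standard LQG facts from [16]. The Kalman filter is
$$\hat x_i(k)=A_i\hat x_i(k-1)+B_iu_i(k-1)+F_i\nu_i(k),$$
started from $\hat x_i(-1)=0$ and $u_i(-1)=0$, with $F_i=\Sigma_iC_i^\top(C_i\Sigma_iC_i^\top+V_i)^{-1/2}$. The normalized innovations $\nu_i(k)$ are independent standard Gaussian vectors, and they do not depend on the inputs. Given the past inputs, the outputs and innovations up to time $k$ determine each other.

Let $K$ be the stabilizing solution of the control Riccati equation, and set
$$\Psi=R+B^\top KB,\quad L=-\Psi^{-1}B^\top KA,\quad A_c=A+BL,\quad G=\Psi^{-1}B^\top(I-A_c^\top)^{-1}Q.$$
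Let $\iota_i$ embed $\mathbb R^{n_i}$ into the full state space. Define $L_i=L\iota_i$, $G_i=G\iota_iE_i$, and $Q_i=\iota_i^\top Q\iota_i$. We write $\|D\|_\Psi^2=\operatorname{tr}(D^\top\Psi D)$. With public references, the optimal input is
$$u^\circ(k)=L\hat x(k)+\sum_iG_i\theta_i.$$

Add the usual terminal cost $x^\top Kx-2x^\top(I-A_c^\top)^{-1}Q\bar x$ to the first $T$ stage costs. Completing squares shows that the expected total exceeds its optimum under public references by $\sum_{k<T}\mathbb E\|u(k)-u^\circ(k)\|_\Psi^2$. We therefore define the *regret*
$$\mathcal R_T=\sup_\theta\sum_{0\le k<T}\mathbb E\|u(k)-u^\circ(k)\|_\Psi^2,\qquad T\in\mathbb N\cup\{\infty\}.$$

The algorithm of [1] replaces $\theta_i$ by one sample from $\mathcal N(\theta_i,\sigma_i^2I)$, so its regret is
$$T\sum_i\sigma_i^2\|G_i\|_\Psi^2.\tag{2}$$
The coefficient reported in [1] is different because cost there is measured from the noisy reference. We measure it from the true one.

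### B. Differentially Private Information Sharing

In a *protocol*, each period $k$ contains finitely many messages. A message from agent $i$ is any measurable function of $\theta_i$, the outputs $\tilde y_i(0),\dots,\tilde y_i(k)$, the agent's independent random seed, and the transcript so far. The transcript contains the cloud's random seed and all messages. We write $\mathcal H_k$ for the transcript through period $k$, and $\mathcal H$ for the whole transcript. The input $u(k)$ is a function of $\mathcal H_k$, and the agents apply it unchanged, as in [1].

A protocol accesses $x_i$ only through $\tilde y_i$. For fixed references, it therefore inherits the trajectory guarantee of [1] by post-processing.

We call a protocol *private* if, for every $i$ and every value of the other references, the law of $\mathcal H$ is $\sigma_i$-private as a function of $\theta_i$. This law includes the randomness of the plant. The guarantee thus covers the cloud and anyone who reads the communications, but not an observer with independent access to the states.

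**Problem 1.** Find $\mathcal R_T^*$, the infimum of $\mathcal R_T$ over all private protocols.

## IV. Optimal Private Tracking Control

Fix an agent $i$ and a budget $b>0$. A *schedule* is a sequence of matrices $(h_k)_{0\le k<T}$, each mapping $\mathbb R^{d_i}$ to the space of $\nu_i(k)$. It determines
$$p_k=A_ip_{k-1}+F_ih_k,\qquad D_k=G_i-L_ip_k,\qquad \Gamma_k=bI-\sum_{k<j<T}h_j^\top h_j,$$
with $p_{-1}=0$. The schedule is *feasible* if $\Gamma_{-1}\succ0$. Define
$$\Phi_{i,T}(b)=\inf_{h\text{ feasible}}\ \sum_{0\le k<T}\operatorname{tr}\big(\Psi D_k\Gamma_k^{-1}D_k^\top\big).\tag{3}$$
This program is convex (Lemma 2). Feasible schedules give the following protocol.

**Algorithm 1** (*Tracking with biased innovations*).

*Data:* For each $i$, a public schedule $(h_{i,k})$ that is feasible for $b=\sigma_i^{-2}$. Set $h_{i,-1}=\Gamma_{i,-1}^{1/2}$ and $\check x_i(-1)=0$.

1. Agent $i$ draws $\nu_i(-1)\sim\mathcal N(0,I_{d_i})$ and sends $z_i(-1)=h_{i,-1}\theta_i+\nu_i(-1)$.
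2. At each time $k\ge0$, agent $i$ runs its own Kalman filter and sends $z_i(k)=h_{i,k}\theta_i+\nu_i(k)$.
3. The cloud computes
$$\check x_i(k)=A_i\check x_i(k-1)+B_iu_i(k-1)+F_iz_i(k),\qquad \tilde\theta_i(k)=\Gamma_{i,k}^{-1}\sum_{j=-1}^kh_{i,j}^\top z_i(j).$$
4. The cloud issues $u(k)=\sum_i[L_i\check x_i(k)+D_{i,k}\tilde\theta_i(k)]$.

The zero schedule recovers the algorithm of [1]. A nonzero schedule moves part of the reference into the cloud's state estimate. The cloud then needs its noisy estimate $\tilde\theta_i$ only for the remaining part $D_{i,k}\theta_i$.

**Theorem 1.** Under Assumption 1, Algorithm 1 is private, and its regret is the sum over agents of the objectives in (3). For every $T\in\mathbb N\cup\{\infty\}$,
$$\mathcal R_T^*=\sum_i\Phi_{i,T}(\sigma_i^{-2}).$$

*Proof:* See the appendix. ∎

Thus nonlinear processing, feedback, and communication among agents through the cloud give no further gain. The same proof yields two variants.

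**Corollary 1.** Let Assumption 1 hold.

(a) Among private protocols that transmit every $\tilde y_i(k)$, the least regret is (2).

(b) Suppose that agent $i$ requires only Definition 1, with parameters $\epsilon_i>0$, $\delta_i\in(0,1/2)$, and $\beta_i>0$. Set
$$\alpha_i=\frac{e^{\epsilon_i}-1+2\delta_i}{e^{\epsilon_i}+1},\qquad \underline\sigma_i^2=\frac{(1-\alpha_i)^3\beta_i^2}{12\alpha_i^2},\qquad \overline\sigma_i=\kappa(\delta_i,\epsilon_i)\beta_i.$$
Then the optimal regret lies between $\sum_i\Phi_{i,T}(\underline\sigma_i^{-2})$ and $\sum_i\Phi_{i,T}(\overline\sigma_i^{-2})$.

*Proof:* See the appendix. ∎

Part (a) shows that any improvement on [1] must keep some of the output information from the cloud. We next evaluate (3).

## V. The Average Cost of Reference Privacy

Call $\ker(I-A_i)$ the space of *rest points* of agent $i$. Define
$$\gamma_i=\min\{\|G_i-L_ip\|_\Psi^2:\ p\in\mathbb R^{n_i\times d_i},\ A_ip=p\}.$$

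**Theorem 2** (*Optimal average cost*). Under Assumption 1, as $T\to\infty$,
$$\mathcal R_T^*=T\sum_i\sigma_i^2\gamma_i+O(\sqrt T).$$
One instance of Algorithm 1, independent of $T$, has regret $T\sum_i\sigma_i^2\gamma_i+O(1)$. Moreover:

(a) $\mathcal R_\infty^*<\infty$ if and only if every $\gamma_i$ is zero.

(b) If the columns of $E_i$ are rest points, then $\gamma_i=0$.

(c) If $E_i=I$ for all $i$, then the algorithm of [1] has optimal average cost if and only if no $A_i$ has the eigenvalue $1$.

*Proof:* See the appendix. ∎

The optimal coefficient comes from (2) by projecting out the inputs that are generated by rest points. Unstable modes and oscillatory modes on the unit circle give no saving. Part (b) covers, for example, vehicles with integrator dynamics that are to stop at secret positions. It holds at every privacy level and for any coupling in the cost.

## VI. The Total Cost of Reference Privacy

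When the average cost vanishes, the price of privacy is a finite transient. By Theorem 1, it can be computed one agent at a time.

Suppose that $\gamma_i=0$, so $G_i=L_ip^*$ for a matrix $p^*$ with $A_ip^*=p^*$. This matrix is unique by Lemma 1(b), and it equals $-E_i$ when the references are rest points. If $p^*=0$, then there is no regret, so assume $p^*\ne0$.

Let $r$ be the largest integer such that the columns of $p^*$ lie in the range of $(A_i-I)^{r-1}$. When $E_i$ spans all rest points, $r$ is the size of the smallest Jordan block of $A_i$ at $1$.

**Theorem 3.** Under Assumption 1, if $\gamma_i=0$ and $p^*\ne0$, then
$$\Phi_{i,\infty}(\sigma^{-2})=\Theta\big(\sigma^{4r/(2r-1)}\big)\quad\text{as }\sigma\to\infty,$$
with constants that depend on the system.

*Proof:* See the appendix. ∎

Longer integrator chains make privacy cheaper, because their noise accumulates faster. By Corollary 1(b), the order is $\beta_i^{4r/(2r-1)}$ as $\beta_i\to\infty$ under any fixed pair $(\epsilon_i,\delta_i)$.

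Now suppose that the eigenvalue $1$ of $A_i$ is semisimple, so $r=1$. Let the columns of $P$ be an orthonormal basis of the rest points. Let $\Lambda$ satisfy $\Lambda A_i=\Lambda$ and $\Lambda P=I$, and write $p^*=PY$. Define $X$ as the positive definite solution of
$$X\,(\Lambda W_i\Lambda^\top)\,X=P^\top Q_iP.\tag{4}$$

**Theorem 4** (*Sharp constant*). Under Assumption 1, if $\gamma_i=0$ and the eigenvalue $1$ of $A_i$ is semisimple, then
$$\lim_{\sigma\to\infty}\frac{\Phi_{i,\infty}(\sigma^{-2})}{\sigma^4}=\frac12\operatorname{tr}\big[(Y^\top XY)^2\big].$$
In particular, the limit is $\frac12\operatorname{tr}(X^2)$ when $E_i=P$.

*Proof:* See the appendix. ∎

For $E_i=P$, this constant does not depend on $B$, $C$, $R$, or the coupling between agents. It also does not depend on $V_i$, so stronger trajectory privacy leaves it unchanged.

## VII. Case Study

Consider one scalar agent with $A=B=C=1$. By Lemma 1, $F^2=W$ and $\|G\|_\Psi^2=Q$. The algorithm of [1] has regret $Q\sigma^2T$, whereas Theorems 1 and 4 give
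$$\mathcal R_\infty^*\sim\frac{Q\sigma^4}{2W}\quad\text{as }\sigma\to\infty.$$

A simple schedule comes within a factor of two of this expression. For $W\le2\sigma^2$, choose $\rho$ with $(1-\rho)/(1+\rho)=W/(2\sigma^2)$, and set $h_k=-(1-\rho)\rho^k/F$. Then $\Gamma_k\ge1/(2\sigma^2)$ and $\|D_k\|_\Psi^2=Q\rho^{2k+2}$. The total regret is at most
$$\frac{2Q\sigma^2\rho^2}{1-\rho^2}\le\frac{Q\sigma^4}{W}.$$

For example, take $Q=W=\beta=1$ and $(\epsilon,\delta)=(\ln3,0.001)$, so that $\sigma^2\approx8.8$. This schedule has regret below $78$ over the entire infinite horizon. The algorithm of [1] exceeds that amount in nine steps.

For a double integrator with a secret target position, $r=2$, and the optimal total regret is $\Theta(\sigma^{8/3})$. For a scalar plant with $A\ne1$, no private protocol improves on the average cost of [1].

## VIII. Conclusions

We have determined the optimal cost of reference privacy in the architecture of [1], with its trajectory mechanism held fixed and the process noise hidden from the cloud. For unrestricted references, the original algorithm is optimal on average exactly when there are no integrators. References that are rest points cost only a finite total. We have not determined the leading constant for $r\ge2$, or the exact constants under a single pair $(\epsilon,\delta)$.

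## Appendix

Unmarked matrix norms are Frobenius norms. The letter $c$ denotes positive constants that may change from line to line. We begin with three lemmas.

**Lemma 1.** For each agent $i$:

(a) If $\Lambda A_i=\Lambda$, then $\Lambda F_iF_i^\top\Lambda^\top=\Lambda W_i\Lambda^\top$. The generalized eigenspace of $A_i$ at $1$ lies in the reachable subspace of $(A_i,F_i)$.

(b) If $A_ip=p$, then $G\iota_ip=-L_ip$ and $p^\top L_i^\top\Psi L_ip=p^\top Q_ip$.

(c) There is a constant $c$, independent of $T$, such that every matrix sequence with $Z_k=A_iZ_{k-1}\pm F_ih_k$ satisfies
$$\sum_{0\le k<T}\|Z_k\|^2\le c\Big(\|Z_{-1}\|^2+\sum_{0\le k<T}\big(\|L_iZ_k\|_\Psi^2+\|h_k\|^2\big)\Big).$$

*Proof:* (a) The *a posteriori* covariance $\overline\Sigma_i$ satisfies $F_iF_i^\top=\Sigma_i-\overline\Sigma_i$ and $\Sigma_i=A_i\overline\Sigma_iA_i^\top+W_i$. These give the identity. Since $W_i\succ0$, no left eigenvector at $1$ annihilates $F_i$. Hence $1$ is not an eigenvalue of the map induced by $A_i$ on the quotient by the reachable subspace, which proves the second claim.

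(b) The Riccati equation can be written as $K=Q+A_c^\top KA$. Thus $(I-A_c^\top)^{-1}Q\iota_ip=K\iota_ip$, which gives the first identity. The second follows from $L^\top\Psi L=A^\top KA+Q-K$.

(c) We have $\iota_iZ_k=A_c\iota_iZ_{k-1}-BL_iZ_{k-1}\pm\iota_iF_ih_k$, and $A_c$ is Schur stable. ∎

In arguments about a single agent, we now write $A,F,L,G,n,\gamma,\Phi_T$ for $A_i,F_i,L_i,G_i,n_i,\gamma_i,\Phi_{i,T}$. We will use the identity
$$\operatorname{tr}(\Psi D\Gamma^{-1}D^\top)=\sup_\varphi\big[2\operatorname{tr}(\varphi^\top\Psi D)-\operatorname{tr}(\Psi\varphi\Gamma\varphi^\top)\big],\qquad\Gamma\succ0.\tag{5}$$

**Lemma 2.** Fix $b>0$.

(a) $\Phi_T(b)\ge\gamma T/b-O(\sqrt T)$ as $T\to\infty$.

(b) There is a finitely supported feasible schedule for $T=\infty$ whose $k$th term in (3) equals $\gamma/b$ for all large $k$.

(c) The program (3) is jointly convex in $(h,b)$. If $T=\infty$ and $\gamma>0$, then $\Phi_T$ is identically infinite. Otherwise it is finite and continuous on $(0,\infty)$.

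*Proof:* (a) The zero schedule has objective $O(T)$, so it suffices to consider feasible schedules that do no worse. Since $\Gamma_k\preceq bI$, the objective is at least $b^{-1}\sum_k\|D_k\|_\Psi^2$. Hence $\sum_k\|Lp_k\|_\Psi^2=O(T)$, and Lemma 1(c) gives $\|p_{T-1}\|=O(\sqrt T)$. Feasibility and the Cauchy–Schwarz inequality give $\|\sum_kh_k\|=O(\sqrt T)$.

Let $\bar p=T^{-1}\sum_kp_k$. Summing the recursion yields
$$(I-A)\bar p=T^{-1}\Big(F\sum_kh_k-Ap_{T-1}\Big)=O(T^{-1/2}).$$
Thus $\bar p$ is within $O(T^{-1/2})$ of a matrix whose columns are rest points. By Jensen's inequality,
$$\sum_k\|D_k\|_\Psi^2\ge T\|G-L\bar p\|_\Psi^2\ge\gamma T-O(\sqrt T).$$

(b) Let $p$ attain the minimum that defines $\gamma$. By Lemma 1(a), some schedule of length $n$ drives $p_k$ from $0$ to $p$. Divide this schedule by an integer $M$, play it $M$ times in succession, and then use zero. Since $Ap=p$, the state reaches $p$ and stays there. The sum $\sum_kh_k^\top h_k$ is $O(1/M)$, so the schedule is feasible for large $M$. Eventually $\Gamma_k=bI$ and $D_k=G-Lp$.

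(c) For fixed $\varphi$, the bracket in (5), evaluated at $(D_k,\Gamma_k)$, is convex in $(h,b)$. The feasible set is also convex, so $\Phi_T$ is convex in $b$. Truncating a schedule can only increase $\Gamma_k$, so $\Phi_\infty\ge\Phi_T$. Part (a) now gives $\Phi_\infty\equiv\infty$ if $\gamma>0$. In the other cases $\Phi_T$ is finite, by the zero schedule or by (b). A finite convex function on $(0,\infty)$ is continuous. ∎

**Lemma 3.** Give the $\theta_i$ independent $\mathcal N(0,\omega^2I)$ priors, and let $S_i$ be the covariance of $\theta_i-\mathbb E[\theta_i\mid\mathcal H]$. For a private protocol,
$$S_i\succeq(\sigma_i^{-2}+\omega^{-2})^{-1}I.$$
Under the hypothesis of Corollary 1(b), $\liminf_{\omega\to\infty}\lambda_{\min}(S_i)\ge\underline\sigma_i^2$.

*Proof:* Fix a unit vector $a$. Regard $e=a^\top(\theta_i-\mathbb E[\theta_i\mid\mathcal H])$ as a function of $(\theta,\mathcal H)$, and let $\Pi$ be the law of this pair. Let $\Pi_t$ be its law after $ta$ is subtracted from the coordinate $\theta_i$. The law of $e$ under $\Pi_t$ is the law of $e-t$ under $\Pi$.

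Relative to $\Pi$, the law $\Pi_t$ has its prior shifted by $-ta$, and its transcript is generated from a reference shifted by $ta$. By (1),
$$1+\chi^2(\Pi_t\|\Pi)\le\exp\big(t^2(\sigma_i^{-2}+\omega^{-2})\big).$$
The Cauchy–Schwarz inequality gives $t^2\le\mathbb E[e^2]\,\chi^2(\Pi_t\|\Pi)$. Letting $t\to0$ proves the first claim.

For the second claim, apply Definition 1 to an event, and apply it with the two laws exchanged to the complement. Adding the inequalities shows that adjacent references give transcript laws within total variation distance $\alpha_i$. Therefore $\Pi_{\beta_i}$ and $\Pi$ are within distance $\alpha'=\alpha_i+\beta_i/\omega$.

It follows that $\Pi(s<e\le s+\beta_i)\le\alpha'$ for every $s$. Hence $\Pi(|e|\le s)\le\alpha'(1+2s/\beta_i)$ for $s\ge0$. When $\alpha'<1$,
$$\mathbb E[e^2]\ge\int_0^\infty2s\,\big[1-\alpha'(1+2s/\beta_i)\big]_+\,ds=\frac{(1-\alpha')^3\beta_i^2}{12\alpha'^2}.$$
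Let $\omega\to\infty$. ∎

**Proof of Theorem 1:**

*Privacy of Algorithm 1.* Stack $h_{i,-1},h_{i,0},\dots$ into a possibly infinite matrix $H$. Then $H^\top H=\sigma_i^{-2}I$, so $\sigma_i^2HH^\top$ is an orthogonal projection. The messages of agent $i$ are $z_i=H\theta_i+\nu_i$.

Let $\theta'\sim\mathcal N(\theta_i,\sigma_i^2I)$, and let $\nu'$ be an independent standard Gaussian sequence. Then $z_i$ has the same law as
$$H\theta'+(I-\sigma_i^2HH^\top)\nu'.$$
The other agents' messages are independent of $z_i$ and do not depend on $\theta_i$. The transcript can thus be simulated from the output of the Gaussian mechanism, and so it is private.

*Regret of Algorithm 1.* By induction, $\check x_i(k)=\hat x_i(k)+p_{i,k}\theta_i$. Therefore
$$u(k)-u^\circ(k)=\sum_iD_{i,k}\big(\tilde\theta_i(k)-\theta_i\big).$$
Since $\Gamma_{i,k}=\sum_{j=-1}^kh_{i,j}^\top h_{i,j}$, the errors $\tilde\theta_i(k)-\theta_i$ have laws $\mathcal N(0,\Gamma_{i,k}^{-1})$. They are independent across agents, which gives the stated regret.

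*Lower bound.* Take any private protocol and numbers $b_i>\sigma_i^{-2}$. Use the priors of Lemma 3, with $\omega$ so large that $S_i^{-1}\prec b_iI$ for all $i$. The worst-case regret is at least its average under these priors. Put
$$\xi_i(k)=\sum_{j=0}^kA_i^{k-j}F_i\nu_i(j),\qquad \psi_i(k)=G_i\theta_i+L_i\xi_i(k),\qquad e_i(k)=\psi_i(k)-\mathbb E[\psi_i(k)\mid\mathcal H_k].$$
The difference $\hat x(k)-\xi(k)$ depends only on past inputs. Hence $u(k)-u^\circ(k)$ is a function of $\mathcal H_k$ minus $\sum_i\psi_i(k)$.

The data of agent $i$ consist of its reference, its seed, and its innovation sequence. These data are independent across agents. Each message is a function of one agent's data and the earlier transcript. By induction over messages, the agents' data remain conditionally independent given $\mathcal H_k$. This is the standard rectangle property of communication protocols. Since conditional means minimize squared error,
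$$\mathbb E\|u(k)-u^\circ(k)\|_\Psi^2\ge\mathbb E\Big\|\sum_ie_i(k)\Big\|_\Psi^2=\sum_i\mathbb E\|e_i(k)\|_\Psi^2.\tag{6}$$

Now fix $i$ and drop its index. We extract a schedule from the protocol by setting
$$\zeta=S^{-1}\big(\theta-\mathbb E[\theta\mid\mathcal H]\big),\qquad h_j=-\mathbb E[\nu(j)\zeta^\top].$$
The vector $\zeta$ is orthogonal to every square-integrable function of $\mathcal H$, and $\mathbb E[\theta\zeta^\top]=I$. Consequently,
$$\mathbb E[e(k)\zeta^\top]=G-L\sum_{j=0}^kA^{k-j}Fh_j=D_k.$$

For $k\ge-1$, remove from $\zeta$ its orthogonal projection onto the later innovations:
$$\zeta_k=\zeta+\sum_{k<j<T}h_j^\top\nu(j).$$
When $T=\infty$, this sum converges in mean square by Bessel's inequality. We have
$$0\preceq\operatorname{Cov}(\zeta_k)=S^{-1}-\sum_{k<j<T}h_j^\top h_j\prec\Gamma_k.$$
The case $k=-1$ shows that $h$ is feasible for the budget $b$.

By causality, $e(k)$ is independent of the innovations after time $k$. Thus $\mathbb E[e(k)\zeta_k^\top]=D_k$ as well. Expanding the covariance of $e(k)-D_k\Gamma_k^{-1}\zeta_k$, which is positive semidefinite, gives
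$$\mathbb E[e(k)e(k)^\top]\succeq D_k\Gamma_k^{-1}D_k^\top.$$
Summing (6) over $k$ yields $\mathcal R_T\ge\sum_i\Phi_{i,T}(b_i)$. Let $b_i\downarrow\sigma_i^{-2}$ and apply Lemma 2(c). ∎

**Proof of Corollary 1:** (a) If all outputs are transmitted, then each $\nu_i(j)$ is a function of $\mathcal H$. The extracted schedule is therefore zero, and its objective is $T\|G_i\|_\Psi^2/b_i$. Letting $b_i\downarrow\sigma_i^{-2}$ gives (2), which the algorithm of [1] attains.

(b) Algorithm 1 with $\sigma_i=\overline\sigma_i$ gives the upper bound. The lower bound in Theorem 1 used privacy only to obtain $S_i^{-1}\prec b_iI$. By Lemma 3, this now holds for every $b_i>\underline\sigma_i^{-2}$ once $\omega$ is large. ∎

**Proof of Theorem 2:** The two asymptotic statements and part (a) follow from Theorem 1 and Lemma 2. For (b), Lemma 1(b) gives $G_i=-L_iE_i$, so take $p=-E_i$.

For (c), note that $\gamma_i\le\|G_i\|_\Psi^2$, with equality if $A_i$ has no eigenvalue $1$. Otherwise, let $P$ be an orthonormal basis of the rest points and take $p=-PP^\top$. Lemma 1(b) gives $G_i-L_ip=G_i(I-PP^\top)$. Therefore
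$$\gamma_i\le\|G_i\|_\Psi^2-\operatorname{tr}(P^\top Q_iP)<\|G_i\|_\Psi^2.$$
Comparison with (2) completes the proof. ∎

In the last two proofs, $b=\sigma^{-2}$ and $Z_k=p^*-p_k$. Then
$$Z_{-1}=p^*,\qquad Z_k=AZ_{k-1}-Fh_k,\qquad D_k=LZ_k.\tag{7}$$

**Proof of Theorem 3:** Write $U=A-I$.

*Lower bound.* By maximality of $r$, there are a row vector $\lambda$ and a column vector $v$ with $\lambda U^r=0$ and $\lambda p^*v=1$. Take any feasible schedule, and set $Z_k=p^*$ and $h_k=0$ for $k<0$.

With $\nabla$ denoting the backward difference, (7) gives $\nabla Z_k=UZ_{k-1}-Fh_k$ for all integers $k$. Hence $\nabla^rZ_k-U^rZ_{k-r}$ is a fixed linear function of $h_k,\dots,h_{k-r+1}$. The scalar sequence $f(k)=\lambda Z_kv$ therefore satisfies
$$\sum_k|\nabla^rf(k)|^2\le c\sigma^{-2},\qquad f(k)=1\text{ for }k<0.$$
Summing $r$ times and applying the Cauchy–Schwarz inequality gives
$$|f(k)-1|=\Big|\sum_{j=0}^k\binom{k-j+r-1}{r-1}\nabla^rf(j)\Big|\le\frac{c(k+1)^{r-1/2}}{\sigma}.$$
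Thus $f(k)\ge1/2$ for at least $c\sigma^{2/(2r-1)}$ steps when $\sigma$ is large. Lemma 1(c) then gives $\sum_k\|LZ_k\|_\Psi^2\ge c\sigma^{2/(2r-1)}$ for large $\sigma$. Since $\Gamma_k^{-1}\succeq\sigma^2I$, the objective is at least $c\sigma^{4r/(2r-1)}$.

*Upper bound.* Write $p^*=U^{r-1}q$, so that $U^rq=0$. By Lemma 1(a), there are matrices $M_l$ with $q=\sum_{l=0}^{n-1}A^lFM_l$.

Fix a smooth function $f_0$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. For large $\tau$, put $f(k)=f_0(k/\tau)$. With $\Delta$ denoting the forward difference, define
$$a_k=\Delta^rf(k),\qquad Z_k^\circ=\sum_{j=0}^{r-1}U^{r-1-j}q\,\Delta^jf(k+1).$$
Telescoping gives $Z_k^\circ=AZ_{k-1}^\circ+qa_k$, and $Z_{-1}^\circ=p^*$. Also $a_k=O(\tau^{-r})$, and $a_k=0$ unless $n\le k<\tau$.

Choose $h_k=-\sum_{l=0}^{n-1}M_la_{k+l}$. For $k\ge j$, the contribution of $a_j$ to $Z_k$ is $A^{k-j}qa_j$, the same as its contribution to $Z_k^\circ$. Hence $Z_k-Z_k^\circ$ is a fixed linear function of $a_{k+1},\dots,a_{k+n-1}$. It follows that $Z_k$ is bounded uniformly in $\tau$ and vanishes for $k\ge\tau$.

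Finally, $\sum_k\|h_k\|^2=O(\tau^{1-2r})$. Taking $\tau$ to be a large constant times $\sigma^{2/(2r-1)}$ ensures that $\Gamma_{-1}\succeq I/(2\sigma^2)$. The objective is then $O(\sigma^2\tau)=O(\sigma^{4r/(2r-1)})$. ∎

**Proof of Theorem 4:** The case $Y=0$ is immediate, so assume $Y\ne0$. Put
$$F_0=\Lambda F,\qquad Q_0=P^\top Q_iP,\qquad\Omega=Y^\top XY.$$
By Lemma 1 and (4),
$$(LP)^\top\Psi LP=Q_0=XF_0F_0^\top X.\tag{8}$$
In particular, $F_0^\top XQ_0^{-1}XF_0=F_0^\top(F_0F_0^\top)^{-1}F_0\preceq I$.

*Lower bound.* Take a sequence $\sigma\to\infty$ and feasible schedules whose objectives, divided by $\sigma^4$, tend to $\ell=\liminf\sigma^{-4}\Phi_\infty(\sigma^{-2})$. This number is finite by Theorem 3. For $t\ge0$ and $k=\lfloor\sigma^2t\rfloor$, define
$$h^\sigma(t)=\sigma^2h_k,\qquad Z^\sigma(t)=Z_k,\qquad\Gamma^\sigma(t)=\sigma^2\Gamma_k.$$
The objective divided by $\sigma^4$ equals
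$$\int_0^\infty\operatorname{tr}\big(\Psi LZ^\sigma(\Gamma^\sigma)^{-1}(LZ^\sigma)^\top\big)\,dt.$$
Feasibility gives $\int(h^\sigma)^\top h^\sigma\preceq I$ and $0\prec\Gamma^\sigma\preceq I$. Lemma 1(c) then shows that $Z^\sigma$ is bounded in $L^2(0,\infty)$. Pass to a subsequence along which $h^\sigma$ and $Z^\sigma$ converge weakly in $L^2$, to $h$ and $Z$.

By (7), $Z^\sigma(t)=AZ^\sigma(t-\sigma^{-2})-\sigma^{-2}Fh^\sigma(t)$ for $t\ge\sigma^{-2}$. Testing against smooth compactly supported functions gives $Z=AZ$. Thus $Z=Py$ with $y=\Lambda Z$. Passing to the limit in $\Lambda Z_k=Y-F_0\sum_{j\le k}h_j$ gives
$$y(t)=Y-F_0\int_0^th.$$
Both $y$ and $\dot y$ are in $L^2$, so $y(t)\to0$.

Let $\Gamma(t)=I-\int_t^\infty h^\top h$. Weak lower semicontinuity of $L^2$ norms gives $\Gamma(t)\succeq0$. It also gives $\limsup a^\top\Gamma^\sigma(t)a\le a^\top\Gamma(t)a$ for every vector $a$ and every $t$.

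Now use (5) with a fixed function $\varphi\in L^2$. Apply weak convergence to the first term. Apply the reverse Fatou lemma to the second, which is bounded by $\|\varphi\|_\Psi^2$. This yields
$$\ell\ge\int_0^\infty\big[2\operatorname{tr}(\varphi^\top\Psi LPy)-\operatorname{tr}(\Psi\varphi\Gamma\varphi^\top)\big]\,dt.$$
Choose $\varphi=LPQ_0^{-1}XF_0h\Omega$. By (8),
$$2\operatorname{tr}(\varphi^\top\Psi LPy)=2\operatorname{tr}(\Omega h^\top F_0^\top Xy)=-\frac d{dt}\operatorname{tr}(\Omega y^\top Xy),$$
$$\operatorname{tr}(\Psi\varphi\Gamma\varphi^\top)\le\operatorname{tr}(\Omega\Gamma\Omega\,h^\top h)=\frac12\frac d{dt}\operatorname{tr}(\Omega\Gamma\Omega\Gamma).$$
The first expression integrates to $\operatorname{tr}\Omega^2$. The second integrates to at most $\frac12\operatorname{tr}\Omega^2$, because $\Gamma(\infty)=I$ and $\operatorname{tr}(\Omega\Gamma(0)\Omega\Gamma(0))\ge0$. Hence $\ell\ge\frac12\operatorname{tr}\Omega^2$.

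*Upper bound.* We may assume that $Y$ has full column rank. Otherwise, rotate $\theta$ so that $Y=[Y_1\ 0]$, and use schedules that vanish on the second block. Thus $\Omega\succ0$.

Fix $\eta>0$, let $\mu=\sqrt{1+\eta^2}$, and solve
$$h=F_0^\top Xy\Gamma^{-1}\Omega^{-1},\qquad\dot y=-F_0h,\qquad\dot\Gamma=h^\top h,\qquad y(0)=Y,\quad\Gamma(0)=\eta I.$$
By (8),
$$\Gamma\Omega\dot\Gamma=y^\top Q_0y\,\Gamma^{-1}\Omega^{-1}=-y^\top X\dot y.\tag{9}$$
Adding (9) to its transpose gives the conservation law
$$y^\top Xy+\Gamma\Omega\Gamma=\mu^2\Omega.$$
Thus $y$ and $\Gamma$ are bounded. Since also $\Gamma\succeq\eta I$, the solution exists for all $t\ge0$.

The increasing matrix $\Gamma$ converges, so $h\in L^2$. Then $\dot y$ and $y=X^{-1}(F_0F_0^\top)^{-1}F_0h\Omega\Gamma$ are in $L^2$, and so $y(t)\to0$. The conservation law becomes $(\Omega^{1/2}\Gamma(\infty)\Omega^{1/2})^2=\mu^2\Omega^2$. Uniqueness of positive definite square roots gives $\Gamma(\infty)=\mu I$. Using (9) again,
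$$\int_0^\infty\operatorname{tr}(Q_0y\Gamma^{-1}y^\top)\,dt=\int_0^\infty\operatorname{tr}(\Omega\Gamma\Omega\dot\Gamma)\,dt=\frac{\mu^2-\eta^2}2\operatorname{tr}\Omega^2=\frac12\operatorname{tr}\Omega^2.\tag{10}$$

It remains to discretize $h$ without leaving the other modes excited. Since the eigenvalue $1$ is semisimple, there is a polynomial $\pi(z)=\sum_{l=0}^n\pi_lz^{n-l}$ with $\pi(1)=1$ and $\pi(A)=P\Lambda$. Set $\tau=\mu\sigma^2$ and
$$a_k=\int_{k/\tau}^{(k+1)/\tau}h(t)\,dt,\qquad h_k=\sum_{l=0}^n\pi_la_{k-l},$$
with $a_k=0$ for $k<0$. For $k\ge j+n$, the contribution of $a_j$ to $p_k$ is $A^{k-j-n}\pi(A)Fa_j=PF_0a_j$. Therefore $Z_k-Py((k+1)/\tau)$ is a fixed linear function of $a_k,\dots,a_{k-n+1}$.

Put $k=\lfloor\tau t\rfloor$ and let $\tau\to\infty$. As functions of $t$, we have $\tau a_{k-l}\to h$ in $L^2$ for each fixed $l$. Hence $\tau h_k\to h$ in $L^2$. Since $\dot y\in L^2$, we also have $Z_k\to Py$ in $L^2$. It follows that
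$$\tau\Gamma_k\to\mu I-\int_t^\infty h^\top h=\Gamma(t)$$
uniformly in $t$, and that $\tau\Gamma_{-1}\to\eta I$. The schedule is thus feasible for large $\sigma$.

Because $\Gamma\succeq\eta I$, the objective divided by $\tau^2$ converges to the integral in (10). Consequently,
$$\limsup_{\sigma\to\infty}\sigma^{-4}\Phi_\infty(\sigma^{-2})\le\frac{1+\eta^2}{2}\operatorname{tr}\Omega^2.$$
Letting $\eta\to0$ completes the proof. ∎
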